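\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}
\newcommand{\plo}{\underline{\phi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Data Market Design with Private Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{data market}, a seller prices statistical experiments for buyers who then compete with one another. \citet{RJP} found the revenue-optimal \emph{ex post} incentive compatible design for two states, regular values, and a belief that is shared by all buyers and known to the seller. We extend their theorem to buyers whose beliefs differ and are private. Under a condition that is automatic in their setting, we find the optimal design for one-parameter types, any number of states, and irregular distributions, and also for a class of two-dimensional types in which value and belief are both private. With private beliefs, the condition holds for explicit ranges of the intensity of competition. For symmetric buyers with known values who favor the same one of two states, we find the exact intensity at which selling full information or nothing ceases to be optimal. For buyers who favor different states, partial information can be necessary however weak the competition. We also solve the Bayesian problem with symmetric private beliefs for intensities up to $1/2$, including the uniform case that \citet{RJP} studied numerically.
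\end{abstract}

\section{Introduction}

A lender who buys a fraud score, or a retailer who buys a demand forecast, usually has an opinion before seeing the data. The seller does not observe this opinion. Yet it determines what the data is worth to the buyer, how the buyer will act on it, and how much the buyer would pay to keep it from a rival.

\citet{BBS} solve the seller's problem for one buyer with a private belief about a binary state. \citet{BDHN} solve it for competing buyers with private values and a common, known belief, under Bayesian incentive compatibility (BIC). For the same buyers, \citet[Section~6.2]{RJP} find the optimal design under the stronger requirement of \emph{ex post} incentive compatibility (IC). With two states, regular values, and intensity of competition $\alpha$, buyer $i$ learns the state if
\begin{equation}\label{eq:rjp}
\phi_i\ \ge\ \frac{\alpha}{n-1}\sum_{j\ne i}\phi_j ,
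\end{equation}
where $\phi_i$ is her virtual value, and learns nothing otherwise.

The model of \citet{RJP} allows private beliefs, but their proof uses the common belief in two ways. First, all types obey the same experiments, so a \emph{double deviation} (misreport, then disobey) is never needed. Second, the lowest type always gains least from participating. Both facts fail with private beliefs. An experiment that one type obeys may be ignored by another. Also, a confident buyer cares little about her own information, but may care a great deal about keeping it from a rival who disagrees with her.

\subsection{Contributions}

Our main result extends \eqref{eq:rjp} to private beliefs (Theorems~\ref{thm:main} and~\ref{thm:settings}). We allow any number of states and irregular distributions, and assume that the seller knows which state each buyer considers most likely. Each buyer is assigned a \emph{virtual type} between her virtual value and her virtual cost, and the comparison in \eqref{eq:rjp} is made state by state. We give a condition under which this design is optimal among all \emph{ex post} IC and individually rational mechanisms. With a common belief the condition holds for every $\alpha$, which recovers the earlier theorem. For two buyers with private beliefs on opposite sides of $1/2$, it holds for all $\alpha\le1$ without any regularity assumption, and the optimal design can require partially informative experiments.

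A second result shows that a restriction on $\alpha$ is unavoidable and identifies it exactly. For i.i.d.\ beliefs on one side of $1/2$, rule \eqref{eq:rjp} is optimal if and only if $\alpha$ is at most an explicit threshold (Theorem~\ref{thm:sharp}). Above the threshold we obtain approximation guarantees, but not the exact optimum.

A third result treats two-dimensional types. We give a condition under which \eqref{eq:rjp}, applied to the value of information, remains optimal when values and beliefs are both private (Theorem~\ref{thm:2d}). Without some condition, it can lose an unbounded factor (Proposition~\ref{prop:gap}).

Lastly, we let the most likely state be private too (Theorem~\ref{thm:bic}). For symmetric beliefs we find the BIC optimum when $\alpha\le1/2$. For every $\alpha$, we find the optimal \emph{ex post} and BIC revenue per buyer up to $O(\alpha/\sqrt n)$. This includes uniform beliefs, for which \citet[Section~6.1]{RJP} report numerical results and note the absence of a characterization.

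\subsection{Related work}

The closest results are those of \citet{RJP} and \citet{BDHN} described above. \citet{RO} studies interacting buyers with private signals, each of whom has two possible types. \citet{CV} compute optimal mechanisms for discrete types, and \citet{ADHR} study data auctions in which the externalities are part of the type.

For a single buyer, \citet{BCVZ} ask when selling only full information is approximately optimal, and \citet{KSY} characterize when it is exactly optimal if beliefs and payoffs are both private. \citet{Falconer} consider one buyer with a private belief who competes with the seller. In these three papers there is no rival buyer whose information must also be priced.

We use several established tools. Ironing is due to \citet{Myerson}, and virtual costs appear in \citet{MS}. Participation constraints that bind at interior types are the subject of \citet{LS} and \citet{Jullien}. \citet{KZ} iron the positive and negative parts of an allocation separately, as we do in Lemma~\ref{lem:iron}. The clipped virtual types of Section~\ref{sec:bic} come from work on trade and partnerships \citep{LR,LW}. The decomposition into curves in Section~\ref{sec:2d} follows \citet{HH}, and Proposition~\ref{prop:gap} is a reduction from \citet{HN}. Our contribution is to combine these tools with obedience constraints that depend on the private type, and to determine when the resulting design is optimal.

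\section{Preliminaries}

We use the model of \citet{RJP}. There are $n\ge2$ buyers, and both the states and each buyer's actions are indexed by $[m]$. Buyer $i$ has a value $v_i>0$ and a belief $\theta_i\in\triangle([m])$, and types are independent across buyers. Her payoff from action profile $a$ in state $\omega$ is
\[
v_i\Big(\one\{a_i=\omega\}-\ab\sum_{j\ne i}\one\{a_j=\omega\}\Big),\qquad \ab=\frac{\alpha}{n-1},\quad \alpha\ge0 .
\]
As in that paper, she evaluates this payoff under $\theta_i$ whatever the types of the others. We identify her type with the \emph{weight vector} $w_i=v_i\theta_i$. Her \emph{default action} $k_i$ is a most likely state under $\theta_i$. Until Section~\ref{sec:bic}, all types of buyer $i$ have the same default, although different buyers may have different defaults. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\subsection{The Mechanism Design Problem}

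A mechanism measurably maps reported types to an experiment $\pi_i$ and a payment $t_i\ge0$ for each buyer. Here $\pi_{i,k,l}$ is the probability of recommending $l$ in state $k$. We call $x_{ik}=\pi_{i,k,k}$ the \emph{accuracy} in state $k$.

\paragraph{Incentive Compatibility}
A mechanism is \emph{ex post} IC if, at every type profile, no buyer gains by misreporting, disobeying, or both, when the others are truthful and obedient. In particular, $\pi_i$ must be \emph{obedient} for the reported type, meaning $w_{ik}\pi_{i,k,k}\ge w_{il}\pi_{i,l,k}$ for all $k,l$. Taking $l=k_i$ and summing over $k$ gives
\begin{equation}\label{eq:ob}
w_i\cdot x_i\ \ge\ w_{i,k_i}.
\end{equation}

We call an experiment \emph{safe} if it is obedient for every type of the buyer. An \emph{alert} is an experiment that, in each state $k$, recommends $k$ with probability $x_{ik}$ and the default otherwise. Thus $x_{i,k_i}=1$, and every alert is safe. Full information and no information are both alerts. A wrong recommendation in state $k_i$ is a \emph{false alarm}.

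\paragraph{Individual Rationality}
If buyer $i$ opts out, the seller fully informs her rivals, leaving her with $w_{i,k_i}-\alpha v_i$. Relative to this, an obedient participant has \emph{net utility} $w_i\cdot Z_i-t_i$, where
\begin{equation}\label{eq:Z}
Z_{ik}=x_{ik}-\one\{k=k_i\}+\ab\sum_{j\ne i}(1-x_{jk}).
\end{equation}
A mechanism is \emph{ex post} individually rational (IR) if truthful net utility is always nonnegative. We write $\OPT$ for the supremum of expected revenue over \emph{ex post} IC and IR mechanisms. We write $\OPT_{\rm BIC}$ when both requirements are imposed only in expectation over the other buyers' types.

\begin{example}\label{ex:partial}
Take two states and two buyers with value $1$ and opposite defaults. Buyer $i$ privately assigns probability $s_i<1/2$ to her non-default state. Give each buyer an alert with accuracy $y=\alpha/(1+\alpha)$ in that state. Then $w_i\cdot Z_i=s_iy+\alpha(1-s_i)(1-y)=y$ for every $s_i$. The seller can therefore charge $y$ and leave no rent to any type.
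\end{example}

\section{Optimal Data Market Design in the One-Parameter Setting}\label{sec:1d}

In this section $w_i=w_i(s_i)=w_i^0+s_ib_i$, where $w_i^0,b_i\in\mathbb R^m$ are known and $s_i$ is private. When $w_i^0=0$, the value is private and the belief is known. When the coordinates of $b_i$ sum to zero, the belief is private and the value is known. The parameter $s_i$ ranges over an interval $(\slo_i,\shi_i)$, with $\slo_i$ finite and $\shi_i\le\infty$. It has a finite mean and a continuous distribution function $F_i$ that is strictly increasing on this interval. Proofs not given in the text are in Appendix~\ref{app}.

\subsection{Virtual Surplus}

Drop the index $i$ for a moment, and let $Q=F^{-1}$. The \emph{ironed virtual value} $\phi(s)$ and \emph{ironed virtual cost} $\gamma(s)$ are the right derivatives, at $u=F(s)$, of the greatest convex minorants of
\[
A(u)=-(1-u)Q(u)\qquad\text{and}\qquad C(u)=uQ(u),
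\]
respectively. Both are nondecreasing. Given a positive continuous density $f$, they equal $s-(1-F)/f$ and $s+F/f$ whenever these are nondecreasing. For a bounded nondecreasing function $z$, put
\[
N_z(s)=\int_{\slo}^{s}z^++\int_s^{\shi}z^- .
\]
When finite, this is the antiderivative of $z$ whose infimum is zero.

\begin{lemma}\label{lem:iron}
We have $\phi(s)\le s\le\gamma(s)$, $\E\phi=\slo$, $\sup\phi=\shi$, and $\inf\gamma=\slo$. For every bounded nondecreasing $z$,
\[
\E[sz(s)-N_z(s)]\ \le\ \E\min\{\phi(s)z(s),\,\gamma(s)z(s)\}.
\]
Equality holds if $z^+$ is a function of $\phi$ and $z^-$ is a function of $\gamma$.
\end{lemma}

Call $z_i=b_i\cdot Z_i$ the \emph{slope} of buyer $i$. With a common belief it is never negative, but with private beliefs it can have either sign. Let $\Psi(s)=\prod_i[\phi_i(s_i),\gamma_i(s_i)]$ be the set of \emph{virtual type} profiles. Define the \emph{virtual surplus}
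\begin{equation}\label{eq:Phi}
\Phi(\pi;s)=\sum_i\Big(w_i^0\cdot Z_i+\min\{\phi_iz_i,\gamma_iz_i\}\Big)
=\min_{\psi\in\Psi(s)}\sum_i w_i(\psi_i)\cdot Z_i .
\end{equation}
It is concave and piecewise linear in the experiments.

\begin{lemma}\label{lem:rev}
\begin{enumerate}[label=(\alph*)]
\item Every ex post IC and IR mechanism earns at most $\E\,\Phi(\pi(s);s)$.
\item Let $\pi(\cdot)$ use only safe experiments. Suppose that, for every $i$ and $s_{-i}$, the slope $z_i$ is nondecreasing in $s_i$, $z_i^+$ is a function of $\phi_i$, and $z_i^-$ is a function of $\gamma_i$. Then the payments
\begin{equation}\label{eq:pay}
t_i(s)=w_i(s_i)\cdot Z_i-N_{z_i(\cdot,s_{-i})}(s_i)
\end{equation}
are nonnegative, make the mechanism ex post IC and IR, and earn exactly $\E\,\Phi(\pi(s);s)$.
\item Let $X$ be a nonempty compact convex set of profiles of safe experiments. The rule that selects the maximizer of $\Phi(\cdot\,;s)$ over $X$ of least Euclidean norm satisfies the hypotheses of (b).
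\end{enumerate}
\end{lemma}

Taking $X$ to be all profiles of alerts gives the \emph{alert mechanism}. Taking $X$ to be all safe profiles gives the \emph{safe mechanism}. A general mechanism may use experiments that only some types obey, so we still need to bound what those experiments can earn.

For \emph{virtual weights} $\hat w_1,\dots,\hat w_n\in\mathbb R^m$, define
\[
G_{ik}=\ab\sum_{j\ne i}\hat w_{jk}-\hat w_{ik},
\qquad
H(\hat w)=\sum_i\sum_{k\ne k_i}\max\Big\{\hat w_{ik},\ \ab\sum_{j\ne i}\hat w_{jk}\Big\}.
\]
Collecting the coefficient of each $1-x_{ik}$ in \eqref{eq:Z} gives
\begin{equation}\label{eq:id}
\sum_i\hat w_i\cdot Z_i=\sum_i\Big(\sum_{k\ne k_i}\hat w_{ik}+\sum_kG_{ik}(1-x_{ik})\Big).
\end{equation}
So $G_{ik}$ is the virtual gain from making buyer $i$ err in state $k$, and $H(\hat w)$ is the maximum of \eqref{eq:id} over alerts. The following condition says that, per unit of true loss to the buyer, a false alarm gains no more than the seller could gain by withholding:
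\begin{equation}\label{eq:N}
w_{ik}\,G_{i,k_i}\ \le\ w_{i,k_i}\,G_{ik}^+\qquad\text{for all $i$ and all $k\ne k_i$.}\tag{N}
\end{equation}
It holds, in particular, if $G_{i,k_i}\le0$ for all $i$.

\begin{lemma}\label{lem:N}
If \eqref{eq:N} holds and each $\pi_i$ is obedient for $w_i$, then $\sum_i\hat w_i\cdot Z_i\le H(\hat w)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ob} and then \eqref{eq:N},
\[
G_{i,k_i}(1-x_{i,k_i})\le \frac{G_{i,k_i}^+}{w_{i,k_i}}\sum_{k\ne k_i}w_{ik}x_{ik}\le\sum_{k\ne k_i}G_{ik}^+x_{ik}.
\]
Hence $\sum_kG_{ik}(1-x_{ik})\le\sum_{k\ne k_i}G_{ik}^+$. Substitute this into \eqref{eq:id}.
\end{proof}

\subsection{The Optimal Mechanism}

Write $w(\psi)=(w_1(\psi_1),\dots,w_n(\psi_n))$.

\begin{theorem}\label{thm:main}
The alert mechanism is ex post IC and IR, and its revenue is
\begin{equation}\label{eq:opt}
\E\Big[\min_{\psi\in\Psi(s)}H(w(\psi))\Big].
\end{equation}
For every $s$ and every minimizer $\psi$, it reveals state $k\ne k_i$ to buyer $i$ if
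\[
w_{ik}(\psi_i)\ >\ \frac{\alpha}{n-1}\sum_{j\ne i}w_{jk}(\psi_j),
\]
and withholds it if the reverse strict inequality holds. Moreover, $\psi_i=\phi_i$ if $z_i>0$, and $\psi_i=\gamma_i$ if $z_i<0$.

Suppose that for almost every $s$, some minimizer satisfies \eqref{eq:N} with $\hat w=w(\psi)$. Then the alert mechanism is revenue-optimal among all ex post IC and IR mechanisms.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rev}(b) and (c), the mechanism is IC and IR and earns the expected maximum of $\Phi$ over alerts. The function $\sum_iw_i(\psi_i)\cdot Z_i$ is affine in $\psi$ and affine in the alerts, and both range over compact convex sets. By the minimax theorem, the maximum of $\Phi$ over alerts equals $\min_\psi H(w(\psi))$, and any maximizer and any minimizer form a saddle point. Optimality of the alerts in \eqref{eq:id} gives the revelation rule. Optimality of $\psi$ in \eqref{eq:Phi} gives the claim about slopes.

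Now take any \emph{ex post} IC and IR mechanism. Its experiments at $s$ are obedient for the types $w_i(s_i)$. For a minimizer $\psi$ that satisfies \eqref{eq:N}, Equation~\eqref{eq:Phi} and Lemma~\ref{lem:N} give
\[
\Phi(\pi(s);s)\le\sum_iw_i(\psi_i)\cdot Z_i\le H(w(\psi)).
\]
By Lemma~\ref{lem:rev}(a), its revenue is at most \eqref{eq:opt}.
\end{proof}

We next verify the hypothesis from primitives. We say that buyers have \emph{private confidence} if $v_i=1$ and
\[
\theta_i=(1-s_i)\one_{k_i}+s_i\mu_i,\qquad 0\le\slo_i<\shi_i\le\tfrac12,
\]
where $\one_{k_i}$ is the point mass on the default and $\mu_i$ is a known distribution on the other states. With two states, this just means that each belief is private and lies on a known side of $1/2$. Let $\slo=\min_i\slo_i$, $\shi=\max_i\shi_i$, and $\plo=\min_i\inf\phi_i$. Consider the following settings.
\begin{enumerate}[label=\Alph*.,ref=\Alph*]
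\item\label{SA} Private values and a common known belief, with any $n$, $m$, and $\alpha$.
\item\label{SB} Private confidence, with any $n$, $m$, and defaults, and $\alpha\max\{1,1-\plo\}\le1/3$.
\item\label{SC} Private confidence, with $m=2$, any $n$ and defaults, and $\alpha(1-\plo)\le1-\shi$.
\item\label{SD} Private confidence, with $m=n=2$, the same default, and $\alpha(1-\slo)\le1-\shi$.
\item\label{SE} Private confidence, with $m=n=2$, opposite defaults, and either $\alpha\le1$, or $\alpha$ arbitrary and $\gamma_1,\gamma_2\le1/2$ everywhere.
\end{enumerate}

\begin{theorem}\label{thm:settings}
In each of Settings~\ref{SA}--\ref{SE}, the alert mechanism is revenue-optimal and $\OPT$ equals \eqref{eq:opt}.
\end{theorem}

Let the \emph{threshold mechanism} be rule \eqref{eq:rjp}, with ironed virtual values and payments \eqref{eq:pay}. In Setting~\ref{SA}, and also under private confidence with two states and a common default, alerts have nonnegative slopes. Then $\psi=\phi$ is a minimizer, and rule \eqref{eq:rjp} maximizes $\Phi$ over alerts. The rule also satisfies Lemma~\ref{lem:rev}(b), since raising $\phi_i$ gives weakly more information to $i$ and weakly less to her rivals. In these cases the threshold mechanism therefore earns \eqref{eq:opt}. Setting~\ref{SA} with $m=2$ and regular values is the theorem of \citet{RJP}.

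\subsection{Buyers with Opposite Defaults}

Consider Setting~\ref{SE} with $0<\alpha<1$. Let $y_i$ be the accuracy of buyer $i$'s alert in her non-default state, and let $j$ be her rival. Then
\[
z_i=y_i-\alpha(1-y_j),\qquad \Phi=\alpha(2-y_1-y_2)+\sum_i\min\{\phi_iz_i,\gamma_iz_i\}.
\]
The lines $z_1=0$ and $z_2=0$ cut $[0,1]^2$ into cells on which $\Phi$ is affine. Table~\ref{tab} lists their seven vertices. So $\OPT$ is the expected maximum of the seven corresponding surpluses.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
\toprule
Accuracies $(y_i,y_j)$ & Virtual surplus\\
\midrule
$(1,1)$ & $\phi_1+\phi_2$\\
$(1,0)$ & $\alpha+(1-\alpha)\phi_i$\\
$\big(\frac{\alpha}{1+\alpha},\frac{\alpha}{1+\alpha}\big)$ & $2\alpha/(1+\alpha)$\\
$(\alpha,0)$ & $\alpha(2-\alpha)-\alpha(1-\alpha)\gamma_j$\\
$(0,0)$ & $\alpha(2-\gamma_1-\gamma_2)$\\
\bottomrule
\end{tabular}
\caption{Candidate outcomes for opposite defaults. The second and fourth rows each give two outcomes.}\label{tab}
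\end{table}

With $y^*=\alpha/(1+\alpha)$, we can rewrite
\[
\Phi=2y^*+\sum_i\min\{(\phi_i-y^*)z_i,\ (\gamma_i-y^*)z_i\}.
\]
Whenever $\phi_i<y^*<\gamma_i$ for both buyers, the alerts of Example~\ref{ex:partial} are thus the unique maximizer. For $s_i\sim U(0,\frac12)$ we have $\phi_i=2s_i-\frac12$ and $\gamma_i=2s_i$, and this event has probability $1/4$. By Lemma~\ref{lem:rev}(a), every mechanism that sells only full information or nothing is then strictly suboptimal, for every $\alpha\in(0,1)$.

\subsection{Buyers with a Common Default}

When buyers favor the same state, the bounds on $\alpha$ in Settings~\ref{SC} and~\ref{SD} are exact.

\begin{theorem}\label{thm:sharp}
Consider private confidence with two states, a common default, and i.i.d.\ $s_i$ with $\slo>0$. The threshold mechanism is revenue-optimal if and only if
\[
\alpha\le\frac{1-\shi}{1-\slo}\quad\text{for }n=2,
\qquad\qquad
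\alpha\le\frac{1-\shi}{1-\plo}\quad\text{for }n\ge3 .
\]
For larger $\alpha$, the safe mechanism earns strictly more than every ex post IC and IR mechanism that uses only alerts. For every $\alpha\le1$, the threshold mechanism earns at least $(1-\shi)\OPT\ge\OPT/2$.
\end{theorem}

The safe mechanism has a guarantee that needs no restriction on $\alpha$, $m$, or the defaults.

\begin{proposition}\label{prop:R}
Suppose that all beliefs have full support, and that each ratio $\theta_{ik}/\theta_{il}$ varies by a factor of at most $R$ across the types of buyer $i$. Then the safe mechanism earns at least $\OPT/R$.
\end{proposition}

\section{Optimal Data Market Design in the Two-Parameter Setting}\label{sec:2d}

Now let value and belief vary separately. There are two states, and state $1$ is every buyer's default. The \emph{value of information} to buyer $i$ is $s_i=w_{i2}=v_i\theta_{i2}$. Assume that it has a finite mean and a positive continuous density $f_i$ on its range $(\slo_i,\shi_i)$. Let $h_i=(1-F_i)/f_i$, and assume that $\phi_i(s)=s-h_i(s)$ is nondecreasing.

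Write the other coordinate as $w_{i1}=D_i(s_i,\xi_i)$, with $\xi_i$ independent of $s_i$. For instance, $D_i(s,\cdot)$ may be the conditional quantile function. Assume that each curve $s\mapsto(D_i(s,\xi),s)$ lies in the type space, and that $D_i$ is Lipschitz in $s$, uniformly in $\xi$. Define
\[
\delta_i=D_i(s_i,\xi_i)-h_i(s_i)\,\partial_sD_i(s_i,\xi_i).
\]

\begin{theorem}\label{thm:2d}
Suppose that the virtual weights $\hat w_i=(\delta_i,\phi_i)$ satisfy \eqref{eq:N} almost surely. This holds, in particular, if $\delta_i\ge\ab\sum_{j\ne i}\delta_j$ almost surely for all $i$. Then the threshold mechanism on $\phi_1(s_1),\dots,\phi_n(s_n)$ is revenue-optimal among all ex post IC and IR mechanisms, and
\[
\OPT=\E\sum_i\max\Big\{\phi_i,\ \ab\sum_{j\ne i}\phi_j\Big\}.
\]
\end{theorem}

With a common belief, $\delta_i$ is the same multiple of $\phi_i$ as $w_{i1}$ is of $s_i$, so \eqref{eq:N} again holds for every $\alpha$. The next example has a two-dimensional type space.

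\begin{example}\label{ex:2d}
Let $v_i\sim U(c,1)$ and $\theta_{i2}\sim U(0,r)$ be independent, with $1/3<c<1$ and $r\le1/2$. Theorem~\ref{thm:2d} applies, for every $n$, whenever
\[
\alpha\le\frac{(3c-1)(1-r)}{2(1+r)} .
\]
This includes $c=3/4$, $r=1/10$, and $\alpha=1/2$.
\end{example}

Some assumption on the joint distribution is needed, even when beliefs are almost common.

\begin{proposition}\label{prop:gap}
Fix $\alpha>0$, $\varepsilon>0$, and a binary belief $\theta$ with $\theta_1>\theta_2>0$. There is a two-buyer market in which all beliefs are within $\varepsilon$ of $\theta$ and $\OPT=\infty$, but every ex post IC and IR mechanism that uses finitely many experiments has finite revenue.
\end{proposition}

\section{Optimal Data Market Design with Private Defaults}\label{sec:bic}

Finally, take two states, $v_i=1$, and i.i.d.\ beliefs that are symmetric about $1/2$. A type consists of a uniformly random default $k_i$ and an independent probability $s_i$ of the other state. Both are private. The distribution $F$ of $s_i$ is as in Section~\ref{sec:1d}, on a subinterval of $(0,\frac12)$.

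For $c\in[0,\frac12]$, let $\psi_c(s)$ be the point of $[\phi(s),\gamma(s)]$ closest to $c$. Let $\hat w^c_i$ put weight $1-\psi_c(s_i)$ on $k_i$ and weight $\psi_c(s_i)$ on the other state.

\begin{theorem}\label{thm:bic}
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\le1/2$, then $\OPT_{\rm BIC}=\min_{c\in[0,1/2]}\E H(\hat w^c)$. For some minimizer $c$, an optimal mechanism uses alerts, reveals the non-default state $k$ to buyer $i$ if $\hat w^c_{ik}>\ab\sum_{j\ne i}\hat w^c_{jk}$, and withholds it if the reverse strict inequality holds.
\item For two buyers with uniform beliefs and $\alpha\le1/2$, one can take $c=0$ and reveal with probability $2\alpha^2/(1-\alpha)$ at ties. The revenue is
\[
\OPT_{\rm BIC}=\frac14+\frac\alpha2+\frac{5\alpha^2}{12}.
\]
\item Let $\rho=\E\max\{\phi,\alpha/2\}$, and suppose that $\sigma^2=\E(\phi-\frac12)^2$ is finite. For every $\alpha$,
\[
\rho-\frac{\alpha}{2\sqrt{n-1}}\ \le\ \frac{\OPT}{n}\ \le\ \frac{\OPT_{\rm BIC}}{n}\ \le\ \rho+\frac{\alpha\sigma}{\sqrt{n-1}} .
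\]
\end{enumerate}
\end{theorem}

For uniform beliefs, $\phi\sim U(-\frac12,\frac12)$. Hence $\sigma^2=1/3$, and $\rho$ equals $(1+\alpha)^2/8$ for $\alpha\le1$ and $\alpha/2$ for $\alpha\ge1$.

\section{Conclusion}

The optimal \emph{ex post} design for a common belief is one case of a rule that also handles private beliefs. The seller chooses a virtual type for each buyer, between her virtual value and virtual cost, and compares virtual weights state by state. Private beliefs bring two new features. Disagreement among buyers can make partial information optimal, and strong competition makes false alarms profitable.

Our results have three limitations. First, we do not know the exact optimum when \eqref{eq:N} fails. Second, with private defaults, our \emph{ex post} result is only asymptotic, and our exact BIC result requires symmetry and $\alpha\le1/2$. Third, with three or more states we allow only one private parameter per buyer. The computational framework of \citet{RJP} may suggest the form of the solution in these cases, and the designs found here give exact benchmarks on which to test it.

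\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2024)]{ADHR}
A.~Agarwal, M.~Dahleh, T.~Horel, and M.~Rui. Towards data auctions with externalities. \emph{Games and Economic Behavior}, 2024.

\bibitem[Bergemann et~al.(2018)]{BBS}
D.~Bergemann, A.~Bonatti, and A.~Smolin. The design and price of information. \emph{American Economic Review}, 108(1):1--48, 2018.

\bibitem[Bergemann et~al.(2022)]{BCVZ}
D.~Bergemann, Y.~Cai, G.~Velegkas, and M.~Zhao. Is selling complete information (approximately) optimal? In \emph{EC}, 2022. arXiv:2202.09013.

\bibitem[Bonatti et~al.(2024)]{BDHN}
A.~Bonatti, M.~Dahleh, T.~Horel, and A.~Nouripour. Selling information in competitive environments. \emph{Journal of Economic Theory}, 2024. arXiv:2202.08780.

\bibitem[Cai and Velegkas(2021)]{CV}
Y.~Cai and G.~Velegkas. How to sell information optimally: An algorithmic study. In \emph{ITCS}, 2021.

\bibitem[Falconer et~al.(2026)]{Falconer}
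T.~Falconer, A.~Ratha, J.~Kazempour, P.~Pinson, and M.~Kamgarpour. Selling information to a competitor. arXiv:2505.00405, version of September 2026.

\bibitem[Haghpanah and Hartline(2021)]{HH}
N.~Haghpanah and J.~Hartline. When is pure bundling optimal? \emph{Review of Economic Studies}, 88, 2021.

\bibitem[Hart and Nisan(2019)]{HN}
S.~Hart and N.~Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183:991--1029, 2019.

\bibitem[Jullien(2000)]{Jullien}
B.~Jullien. Participation constraints in adverse selection models. \emph{Journal of Economic Theory}, 93, 2000.

\bibitem[Kang and Zheng(2019)]{KZ}
M.~Kang and C.~Z. Zheng. Knitting and ironing: Redistribution via auctions. Working paper, 2019.

\bibitem[Kuwahara et~al.(2026)]{KSY}
K.~Kuwahara, K.~Shimizu, and A.~Yago. When is posted pricing optimal for selling information? arXiv:2612.03040, 2026.

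\bibitem[Lewis and Sappington(1989)]{LS}
T.~R. Lewis and D.~E.~M. Sappington. Countervailing incentives in agency problems. \emph{Journal of Economic Theory}, 49, 1989.

\bibitem[Loertscher and Wasser(2019)]{LW}
S.~Loertscher and C.~Wasser. Optimal structure and dissolution of partnerships. \emph{Theoretical Economics}, 14, 2019.

\bibitem[Lu and Robert(2001)]{LR}
H.~Lu and J.~Robert. Optimal trading mechanisms with ex ante unidentified traders. \emph{Journal of Economic Theory}, 97, 2001.

\bibitem[Myerson(1981)]{Myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Myerson and Satterthwaite(1983)]{MS}
R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.

\bibitem[Ravindranath et~al.(2023)]{RJP}
S.~S. Ravindranath, Y.~Jiang, and D.~C. Parkes. Data market design through deep learning. In \emph{NeurIPS}, 2023. Section numbers refer to the extended version, arXiv:2310.20096.

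\bibitem[Rodr\'iguez Olivera(2024)]{RO}
R.~Rodr\'iguez Olivera. Strategic incentives and the optimal sale of information. \emph{American Economic Journal: Microeconomics}, pages 296--353, 2024.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app}

With two states, we write $g_i^0=G_{i,k_i}$, and $g_i$ for $G_{ik}$ at the non-default state $k$. For an alert, $y_i$ is the accuracy in that state.

\subsection{Proof of Lemma~\ref{lem:iron}}

Let $\check A$ and $\check C$ be the convex minorants. Since the mean is finite, $A$ is continuous on $[0,1]$ with $A(1)=0$. Each minorant is affine on every maximal open interval where it lies strictly below the original function, and the two agree at the endpoints of such an interval. They also agree at $0$ and $1$. (If $\shi=\infty$, then $C$ and $\check C$ both tend to $\infty$ at $1$, so no such interval for $C$ ends at $1$.)

Let $u=F(s)$. Let $u_0\le u$ be the nearest point where $\check A=A$, and let $u_1\ge u$ be the nearest point where $\check C=C$. Convexity gives
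\[
\phi(s)\le\frac{-A(u_0)}{1-u_0}=Q(u_0)\le s\le Q(u_1)=\frac{C(u_1)}{u_1}\le\gamma(s).
\]
For every $u\in(0,1)$ it also gives $\sup\phi\ge-\check A(u)/(1-u)\ge Q(u)$ and $\inf\gamma\le\check C(u)/u\le Q(u)$. Hence $\sup\phi=\shi$ and $\inf\gamma=\slo$. Moreover, $\E\phi=-A(0)=\slo$.

For a threshold $p$ with $u=F(p)$,
\begin{align*}
\E\Big[s\one\{s>p\}-\int_{\slo}^s\one\{s'>p\}\,ds'\Big]&=-A(u)\le-\check A(u)=\E[\phi\one\{s>p\}],\\
\E\Big[s\one\{s<p\}+\int_s^{\shi}\one\{s'<p\}\,ds'\Big]&=C(u)\ge\check C(u)=\E[\gamma\one\{s<p\}].
\end{align*}
The sets $\{z^+>\lambda\}$ are upper intervals, and the sets $\{z^->\lambda\}$ are lower intervals. Integrating over $\lambda>0$ and subtracting gives
\[
\E[sz-N_z]\le\E[\phi z^+-\gamma z^-]=\E\min\{\phi z,\gamma z\}.
\]
If $z^+$ is a function of $\phi$, none of its thresholds lies inside an interval where $\check A<A$, because $\phi$ is constant there. The same applies to $z^-$ and $\gamma$. This gives equality. \qed

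\subsection{Proof of Lemma~\ref{lem:rev}}

Fix $i$ and $s_{-i}$, and drop them from the notation.

(a) Let $N(s)=w^0\cdot Z(s)+sz(s)-t(s)$ be the truthful net utility. Truthfulness gives $N(s')\ge N(s)+(s'-s)z(s)$. So $z$ is nondecreasing and $N$ is an antiderivative of $z$. Since $N\ge0$, we have $N\ge N_z$. Thus $t\le w^0\cdot Z+sz-N_z$. Apply Lemma~\ref{lem:iron}, average over $s_{-i}$, and sum over buyers.

(b) By safety and \eqref{eq:ob}, $w(s')\cdot Z(s)\ge0$ for all $s,s'$. If $\shi=\infty$, this forces $z\ge0$. Hence $N_z$ is always finite. It is nonnegative and convex with subgradient $z$, so the mechanism is IR and truthful. After any report the buyer receives a safe experiment, and her action does not affect the externality term. Obeying is therefore optimal, and no double deviation is profitable.

Truthfulness gives $t(s)\ge w(s')\cdot Z(s)-N_z(s')\ge-N_z(s')$ for every $s'$. Since $\inf N_z=0$, payments are nonnegative. The revenue follows from the equality case of Lemma~\ref{lem:iron}.

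(c) The maximizers form a compact convex set, so the rule is well defined. It is measurable because it is the pointwise limit, as $\varepsilon\downarrow0$, of the unique maximizers of $\Phi-\varepsilon\|\pi\|^2$.

Let $s<s'$, and let $\pi,\pi'$ be the selected profiles, with slopes $z,z'$. The difference $\Phi(\cdot\,;s')-\Phi(\cdot\,;s)$ depends only on the buyer's slope $\zeta$, and equals
\[
K(\zeta)=\big(\phi(s')-\phi(s)\big)\zeta^+-\big(\gamma(s')-\gamma(s)\big)\zeta^- .
\]
This is nondecreasing in $\zeta$. Adding the two optimality inequalities gives $K(z')\ge K(z)$. If $z'<z$, both inequalities are therefore equalities. Then $\pi$ and $\pi'$ are both optimal at both types, and the least-norm selection forces $\pi=\pi'$, a contradiction. So the slope is nondecreasing.

Now let $s,s'$ be any two types with $\phi(s)=\phi(s')$, and suppose that the profile $\pi$ selected at $s$ has $z>0$. The two objectives coincide near $\pi$. By concavity, $\pi$ is also a maximizer at $s'$, and the two sets of maximizers coincide near $\pi$. A local minimizer of the norm on a convex set is a global one, so $\pi$ is selected at $s'$ too. Hence $z^+$ is a function of $\phi$. The same argument applies to $z^-$ and $\gamma$. \qed

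\subsection{Proof of Theorem~\ref{thm:settings}}

Fix $s$. We check \eqref{eq:N}, using the properties of minimizers in Theorem~\ref{thm:main}. In particular, $x_{ik}<1$ implies $G_{ik}\ge0$, and $z_i>0$ implies $\psi_i=\phi_i$.

\paragraph{Setting~\ref{SA}.}
Here $w_i(s_i)=s_i\theta$. Alerts have $z_i=\theta\cdot Z_i\ge0$, so the maximum of $\Phi$ over alerts is $H(w(\phi))$, and $\psi=\phi$ is a minimizer. With $\Delta_i=\phi_i-\ab\sum_{j\ne i}\phi_j$, we have $G_{ik}=-\theta_k\Delta_i$. Condition \eqref{eq:N} follows from $-\Delta_i\le(-\Delta_i)^+$.

\medskip
In the remaining settings $b_i=\mu_i-\one_{k_i}$, so alerts satisfy
\begin{equation}\label{eq:slope}
z_i\ge\mu_i\cdot x_i-\alpha .
\end{equation}
If $\alpha=0$, slopes are nonnegative, $\psi=\phi$ is a minimizer, and $G_{i,k_i}=\phi_i-1<0$. So assume $\alpha>0$.

\paragraph{Setting~\ref{SB}.}
Let $\Lambda=\max\{1,1-\plo\}$. Take any minimizer, and let $p=\psi_i$ be its largest coordinate. Each $w_j(\psi_j)$ puts total weight at most $\max\{\Lambda,p\}$ on any set of states.

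Suppose that $p>1/2$. Then $\psi_i>\phi_i$, so $z_i\le0$. By \eqref{eq:slope}, the set $T=\{k:x_{ik}<1\}$ has $\mu_i(T)\ge1-\alpha\ge2/3$. Summing $G_{ik}\ge0$ over $T$ gives
\[
\tfrac23p\le\alpha\max\{\Lambda,p\}\le\tfrac13\max\{1,p\},
\]
a contradiction. So $p\le1/2$, and $G_{j,k_j}\le\alpha\Lambda-1/2<0$ for every $j$.

\medskip
With two states, $g_i+g_i^0=\alpha-1$. If $\alpha\le1$, it follows that $g_i^0\le0$ whenever $g_i\ge0$, and in particular whenever $y_i<1$.

\paragraph{Setting~\ref{SC}.}
The hypothesis implies $\alpha<1$. Take any minimizer. If $y_j=1$, then \eqref{eq:slope} gives $\psi_j=\phi_j\le\shi$. Let $M\ge1/2$ be the largest of the numbers $\psi_j$ and $1-\psi_j$. If $y_j<1$, then $g_j\ge0$ gives $\psi_j\le\alpha M<M$. Therefore $M\le\max\{\shi,1-\plo\}=1-\plo$. For a buyer with $y_i=1$, we conclude that $g_i^0\le\alpha(1-\plo)-(1-\shi)\le0$.

\paragraph{Setting~\ref{SD}.}
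Again $\alpha<1$. Alerts have $z_i=y_i+\alpha(1-y_j)\ge0$, so $\phi$ is a minimizer of
\[
H=\max\{\psi_1,\alpha\psi_2\}+\max\{\psi_2,\alpha\psi_1\}.
\]
The inequality $g_i^0\le0$ reads $\psi_i-\alpha\psi_j\le1-\alpha$. Assume $\phi_1\ge\phi_2$. Then the inequality holds for buyer $2$ at $\psi=\phi$. It holds for buyer $1$ if $\phi_2\ge\phi_1/\alpha$. It also holds if $\phi_2\ge\alpha\phi_1$, because $(1-\alpha^2)\phi_1\le1-\alpha$.

Otherwise, raise $\psi_2$ from $\phi_2$ to $\min\{\gamma_2,\alpha\phi_1,\phi_1/\alpha\}$. The value of $H$ stays at $(1+\alpha)\phi_1$, so this is another minimizer. It has $g_2\ge0$, and
\[
\phi_1-\alpha\psi_2\le\max\{\shi-\alpha\slo,\ (1-\alpha^2)\phi_1,\ 0\}\le1-\alpha .
\]

\paragraph{Setting~\ref{SE}.}
Take any minimizer. Here $g_i=\alpha(1-\psi_j)-\psi_i$ and $g_i^0=\alpha\psi_j-(1-\psi_i)$.

Let $\alpha\le1$ and $y_i=1$. If $y_j=1$, both slopes are positive, so $\psi_i,\psi_j\le1/2$ and $g_i^0\le0$. If $y_j<1$, then $g_j\ge0$ gives $g_i^0\le(\alpha^2-1)(1-\psi_i)$. The right side is zero for $\alpha=1$. For $\alpha<1$ it is negative, since \eqref{eq:slope} gives $\psi_i=\phi_i\le1/2$.

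If instead $\gamma_1,\gamma_2\le1/2$, then $g_i-g_i^0=\alpha(1-2\psi_j)+(1-2\psi_i)\ge0$ for every $\alpha$. Since $s_i\le1-s_i$, we get $s_ig_i^0\le(1-s_i)g_i^+$, which is \eqref{eq:N}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Sufficiency follows from Settings~\ref{SC} and~\ref{SD}. For a general experiment, let $e_i=1-x_{i,k_i}$ be the false alarm probability, and let $y_i$ be the non-default accuracy plus $e_i$. Then
\begin{equation}\label{eq:same}
z_i=y_i+\ab\sum_{j\ne i}(1-y_j),\qquad
\Phi=(\alpha-1)\sum_ie_i+\sum_i\min\{\phi_iz_i,\gamma_iz_i\}.
\end{equation}
Put $r=\slo/(1-\slo)>0$. An experiment with non-default accuracy $1$ and $e_i\le r$ is safe. By Lemma~\ref{lem:rev}, necessity and the second claim follow once we show that, with positive probability, some safe profile has larger $\Phi$ than rule \eqref{eq:rjp}.

\paragraph{Case 1: $\alpha(1-\slo)>1-\shi$.}
Replace buyer $1$'s alert by the safe experiment with $e_1=r$ and $y_1=1+r$. This raises $y_1$ by some $d\in\{r,1+r\}$. It raises $z_1$ by $d$ and lowers every other slope by $\ab d$. So $\Phi$ increases by at least
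\[
d\Big(\phi_1-\ab\sum_{j\ge2}\gamma_j\Big)+(\alpha-1)r .
\]
As $s_1\uparrow\shi$ and $s_j\downarrow\slo$ for $j\ge2$, the bracket tends to $\shi-\alpha\slo$. For $d=r$ the limiting gain is $r\big(\alpha(1-\slo)-(1-\shi)\big)>0$. For $d=1+r$ it is $(1+r)(\shi-\slo)>0$. The gain is therefore positive on a set of positive probability.

\paragraph{Case 2: $n\ge3$ and $\alpha(1-\slo)\le1-\shi<\alpha(1-\plo)$.}
Here $0<\alpha<1$. Choose a continuity point $\tilde s$ of $\phi$ such that $p=\phi(\tilde s)$ satisfies $\shi-\alpha p>1-\alpha$. Since $\phi$ tends to $\shi$ without reaching it, there is a continuity point $s_1$ with
\[
\phi(s_1)-\alpha p>1-\alpha\qquad\text{and}\qquad p\ne\ab\big(\phi(s_1)+(n-2)p\big).
\]
Near $(s_1,\tilde s,\dots,\tilde s)$, rule \eqref{eq:rjp} informs buyer $1$ and either all or none of the others. Thus $z_1\ge1$, and every other slope is $1$ or $\ab(n-2)$. All slopes are positive, so a small false alarm probability $e_1$ raises $\Phi$ by
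\[
e_1\Big(\phi_1-\ab\sum_{j\ge2}\phi_j-(1-\alpha)\Big)>0 .
\]

\paragraph{The approximation guarantee.}
Let $\Delta_i=\phi_i-\ab\sum_{j\ne i}\phi_j$. For $\alpha\le1$, \eqref{eq:same} gives $\Phi\le\sum_i\phi_iz_i=\sum_i(\alpha\phi_i+\Delta_iy_i)$. Obedience gives $e_i\le s_i/(1-s_i)$, so $0\le y_i\le1/(1-\shi)$. Hence
\[
\OPT\le n\alpha\slo+\frac1{1-\shi}\,\E\sum_i\Delta_i^+ .
\]
The threshold mechanism earns $n\alpha\slo+\E\sum_i\Delta_i^+$. \qed

\subsection{Proof of Proposition~\ref{prop:R}}

Let an experiment $\pi$ be obedient for a type $w'$, and put $\tilde\pi=\pi/R+(1-1/R)I$, where $I$ is full information. For any type $w$ of the same buyer and any $l\ne k$,
\[
w_l\tilde\pi_{l,k}=\frac{w_l\pi_{l,k}}{R}\le w_k\frac{w'_l}{w'_k}\pi_{l,k}\le w_k\pi_{k,k}\le w_k\tilde\pi_{k,k}.
\]
So $\tilde\pi$ is safe. Apply this to every experiment of an \emph{ex post} IC and IR mechanism. By concavity of $\Phi$, the safe mechanism earns at least
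\[
\tfrac1R\,\E\,\Phi(\pi(s);s)+\big(1-\tfrac1R\big)\,\E\,\Phi((I,\dots,I);s).
\]
The last expectation is nonnegative, since by Lemma~\ref{lem:rev}(b) it is the revenue of a mechanism. Lemma~\ref{lem:rev}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:2d} and Example~\ref{ex:2d}}

Take an \emph{ex post} IC and IR mechanism. Fix $i$, $\xi_i$, and the other buyers' types. Let $N(s)$ be the net utility of type $w(s)=(D_i(s,\xi_i),s)$. Truthfulness gives
\[
N(s')-N(s)\ge\big(w(s')-w(s)\big)\cdot Z_i(s)\qquad\text{for all }s,s' .
\]
So $N$ is Lipschitz and $N'=w'\cdot Z_i$ almost everywhere. Since $N\ge0$, Fubini's theorem gives $\E N\ge\E[h_iN']$. Hence
\[
\E t_i\le\E[(w-h_iw')\cdot Z_i]=\E[\hat w_i\cdot Z_i].
\]
By Lemma~\ref{lem:N}, revenue is at most $\E H(\hat w)$, which is the stated value.

The threshold mechanism uses only alerts, so $Z_{i1}=0$ and net utility is $s_iZ_{i2}-t_i$, whatever $\xi_i$ is. The slope $Z_{i2}$ is a nonnegative nondecreasing function of $\phi_i$. The proof of Lemma~\ref{lem:rev}(b) thus applies unchanged. The mechanism is IC and IR, and it earns $\E\sum_i\phi_iZ_{i2}=\E H(\hat w)$. \qed

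\paragraph{Verification of Example~\ref{ex:2d}.}
Put $q=s/r\in(0,1)$, $\ell=\max\{c,q\}$, and
\[
L(\ell)=\frac{1-\ell}{\log(1/\ell)}=\int_0^1\ell^\tau\,d\tau .
\]
Then $\ell\le L(\ell)\le(1+\ell)/2$ and $L'(\ell)\le1/(2\ell)<2$. The density of $q$ is $\log(1/\ell)/(1-c)$, and integrating it gives $h=r(L(\ell)-q)$. So $\phi=r(2q-L(\ell))$ is increasing, and $-r\le\phi\le r(2\ell-L(\ell))$.

Given $q$, the value $v$ has density proportional to $1/v$ on $(\ell,1)$. We may therefore take $D(s,\xi)=\ell^\xi-s$ with $\xi\sim U(0,1)$. Then $\delta=\nu-\phi$, where
\[
\nu=c^\xi\quad(q<c),\qquad\qquad \nu=q^\xi\Big(1-\xi\,\frac{L(q)-q}{q}\Big)\quad(q>c).
\]
For $q>c>1/3$ we have $0\le L(q)-q\le q$, so $\nu$ decreases in $\xi$. In both cases $2\ell-L(\ell)\le\nu\le1$. Since $2\ell-L(\ell)\ge(3c-1)/2$, we obtain
\[
(1-r)(3c-1)/2\ \le\ \delta\ \le\ 1+r .
\]
The stated bound on $\alpha$ then gives $\delta_i\ge\ab\sum_{j\ne i}\delta_j$.

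\subsection{Proof of Proposition~\ref{prop:gap}}

\citet{HN} construct a random valuation $X\in\mathbb R_+^2$ for one additive buyer with two properties. First, $B=\sup_pp\Pr[X_1+X_2\ge p]$ is finite. Second, IC and IR mechanisms, with allocation $q(X)\in[0,1]^2$ and payment $p(X)\ge0$, achieve arbitrarily large revenue. We may condition on $X\ne0$.

Choose distinct beliefs $\theta',\theta''$ within $\varepsilon$ of $\theta$, both with default $1$. Let buyer $1$ have type $w_1=X_1\theta'+X_2\theta''$, so that $v_1=X_1+X_2$. Let buyer $2$ have the single type $\theta$. An experiment with error vector $e=(1-x_{21},1-x_{22})$ is obedient for buyer $2$ whenever $e$ lies in the open set $\{e>0:\theta\cdot e<\theta_2\}$. Fix $e^*$ in this set.

Let $P$ be the linear map with $\theta'\cdot Pq=q_1$ and $\theta''\cdot Pq=q_2$. Choose $\eta>0$ so that $e^*+\eta Pq$ stays in the set for all $q\in[0,1]^2$. Given an auction $(q,p)$, fully inform buyer $1$ and charge her $\alpha\eta\,p(X)$. Give buyer $2$, for free, the experiment with errors $e^*+\eta Pq(X)$. When buyer $1$ reports $X'$, her net utility is
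\[
w_{12}+\alpha\,w_1\cdot e^*+\alpha\eta\big(X\cdot q(X')-p(X')\big).
\]
This mechanism is \emph{ex post} IC and IR, so $\OPT=\infty$.

Conversely, suppose that a mechanism uses $K$ profiles of experiments. By IC, buyer $1$'s payment is determined by the profile. By IR, she pays $p$ only if $(1+\alpha)v_1\ge p$. Each profile thus contributes at most $(1+\alpha)B$ to her expected payment. Buyer $2$ pays at most $1+\alpha$, so revenue is at most $(1+\alpha)(KB+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:bic}}

Fix a buyer's default, and apply the proof of Lemma~\ref{lem:rev}(a) to her interim utility. Suppose that $\hat w_i$ puts weight $\psi(s_i)\in[\phi(s_i),\gamma(s_i)]$ on the non-default state and $1-\psi(s_i)$ on the default. Since $\hat w_i$ depends only on her own type, every BIC and interim IR mechanism satisfies
\begin{equation}\label{eq:bicub}
\E\sum_it_i\ \le\ \E\sum_i\hat w_i\cdot Z_i .
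\end{equation}

\paragraph{Part (a): upper bound.}
We have $0\le\psi_c\le1/2$, so $g_i^0\le\alpha-1/2\le0$. By \eqref{eq:id}, $\sum_i\hat w_i^c\cdot Z_i\le H(\hat w^c)$ for arbitrary experiments. Hence $\OPT_{\rm BIC}\le\E H(\hat w^c)$ for every $c\in[0,\frac12]$.

\paragraph{Part (a): a family of mechanisms.}
Fix $c$ and a nonincreasing $\lambda:\mathbb R\to[0,1]$. Give buyer $i$ the alert with $y_i=\lambda(g_i)$, computed from the weights $\hat w^c$ of the reports.

Let $Y(p)$ be the interim value of $y_i$ when her virtual weight on the non-default state is $p$. Let $\beta(p)$ be the interim value of $\ab\sum_{j\ne i}(1-x_{jk})$ when her virtual weight on state $k$ is $p$. A rival's accuracy in state $k$ depends on buyer $i$ only through this weight, and by symmetry $\beta$ does not depend on $k$. Both $Y$ and $\beta$ are nondecreasing. Her interim slope is $\zeta(\psi_c(s_i))$, where
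\[
\zeta(p)=Y(p)+\beta(p)-\beta(1-p)
\]
is nondecreasing.

Suppose that $\zeta(c)=0$. The positive part of the interim slope is then $\zeta(\max\{\phi,c\})$, and its negative part is $-\zeta(\min\{\gamma,c\})$. Also, $\psi_c=\phi$ where the slope is positive, and $\psi_c=\gamma$ where it is negative. Charge the interim version of \eqref{eq:pay}, which does not depend on the reported default. As in Lemma~\ref{lem:rev}(b), payments are nonnegative, the mechanism is interim IR, and it earns $\E\sum_i\hat w_i^c\cdot Z_i$. No deviation that reports the true default is profitable.

Now let type $s$ report the wrong default together with $s'$, and put $p=\psi_c(s')\le1/2$ and $Y=Y(p)$. Her best use of the alert improves on her default action by
\[
\big(s-(1-s)(1-Y)\big)^+\le sY .
\]
Her rivals' errors are worth
\[
(1-s)\beta(p)+s\beta(1-p)\le(1-s)\beta(1-p)+s\beta(p).
\]
The right sides are what she obtains, for the same payment, by reporting $s'$ with her true default. So the mechanism is BIC whenever $\zeta(c)=0$.

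\paragraph{Part (a): choosing $c$.}
For $\tau>0$, take $\lambda(g)=\min\{1,g^-/\tau\}$. Then $\zeta(c)$ is continuous in $c$, by bounded convergence. At $c=0$ it equals $\beta(0)-\beta(1)\le0$, and at $c=1/2$ it equals $Y(1/2)\ge0$. So it vanishes at some $c_\tau$. By \eqref{eq:id}, the resulting mechanism earns at least $\E H(\hat w^{c_\tau})-n\tau$.

Choose a sequence $\tau\downarrow0$ along which $c_\tau$ converges monotonically to some $c$, and $(c_\tau-c)/\tau$ converges in $[-\infty,\infty]$. At each type profile, $g_i$ is a continuous piecewise affine function of $c_\tau$ with finitely many pieces. So $g_i/\tau$ converges in $[-\infty,\infty]$, and the alerts converge pointwise. By bounded convergence the payments converge too, and the limit is BIC and interim IR. It follows the stated revelation rule and earns $\E H(\hat w^c)$. Together with the upper bound, this proves (a).

\paragraph{Part (b).}
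Take $c=0$. Then $\psi_0=(2s-\frac12)^+$ is $0$ with probability $1/2$, and is otherwise uniform on $(0,\frac12)$. Let $\lambda(g)$ be $1$ for $g<0$, $0$ for $g>0$, and $r=2\alpha^2/(1-\alpha)\in[0,1]$ for $g=0$. For $\alpha>0$,
\[
Y(0)=\frac r4,\qquad\beta(0)=\frac{\alpha(1-r)}4,\qquad\beta(1)=\frac{\alpha(1+2\alpha)}4 ,
\]
and for $\alpha=0$ all three vanish. So $\zeta(0)=\big(r(1-\alpha)-2\alpha^2\big)/4=0$. The mechanism is therefore BIC and earns $\E H(\hat w^0)$, which matches the upper bound.

Let $W$ be the rival's virtual weight on a given state. It is $0$ or $1$ with probability $1/4$ each, and is otherwise uniform on $(0,1)$. Thus $\E W=1/2$ and $\E W^2=5/12$. For $u\in[0,\frac12]$ we have $\E\max\{\psi_0,u\}=\frac18+\frac u2+\frac{u^2}2$. Hence
\[
\E H(\hat w^0)=2\,\E\max\{\psi_0,\alpha W\}=\frac14+\frac\alpha2+\frac{5\alpha^2}{12}.
\]

\paragraph{Part (c).}
Use $\psi=\phi$ in \eqref{eq:bicub}. Let $\frac12+\eta_i$ be the rivals' average virtual weight on buyer $i$'s non-default state. Then $\eta_i$ is an average of $n-1$ independent terms $\pm(\phi_j-\frac12)$ with mean zero, so $\E|\eta_i|\le\sigma/\sqrt{n-1}$. Let $e$ and $e'$ be her error probabilities in the default and non-default states. Her term in \eqref{eq:id} is
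\[
\phi_i+\Big(\frac\alpha2-\phi_i\Big)e'+\Big(\frac\alpha2-1+\phi_i\Big)e+\alpha\eta_i(e'-e)
\ \le\ \phi_i+\Big(\frac\alpha2-\phi_i\Big)^+(e+e')+\alpha|\eta_i|,
\]
since $\phi_i\le1/2$. Interim obedience gives $\E[(1-s_i)e+s_ie'\mid k_i,s_i]\le s_i$, and so $\E[e+e'\mid k_i,s_i]\le1$. Taking expectations proves the upper bound.

For the lower bound, offer every buyer full information at a price $p\in[\slo,\shi]$, and recommend the reported default to those who decline. Choose $p$ to maximize $p(1-F(p))+\alpha F(p)/2$. The maximum is
\[
\max_u\{\alpha u/2-A(u)\}=\max_u\{\alpha u/2-\check A(u)\}=\rho .
\]
Also charge buyer $i$ the fee $\min\{B_{i1},B_{i2}\}$, where $B_{ik}=\ab\sum_{j\ne i}(1-x_{jk})$. Her report affects neither this fee nor her rivals' experiments, so the mechanism is \emph{ex post} IC. The fee is at most $\theta_i\cdot B_i$, so it is \emph{ex post} IR.

The difference $B_{i1}-B_{i2}$ is $\ab$ times a sum of $n-1$ independent terms in $\{-1,0,1\}$ with mean zero. The expected fee is therefore
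\[
\frac{\alpha F(p)}2-\frac12\,\E|B_{i1}-B_{i2}|\ \ge\ \frac{\alpha F(p)}2-\frac{\alpha}{2\sqrt{n-1}} .
\]
Adding $p(1-F(p))$ proves the lower bound. \qed

\end{document}
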